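\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{criterion}{Criterion}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of the Limit Theorem for the\\
Recurrence Rate Independence Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The independence test of Kalemkerian and Fern\'andez rests on the weak
convergence of a two-parameter process of recurrence rates to a Gaussian
process. An elementary proof of this theorem is given. Two applications of the
reflection principle yield a fourth moment inequality, and tightness follows by
adding this inequality over the strips of a single grid. No entropy bound,
chaining argument or functional limit theorem for empirical processes or
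$U$-processes is used. The proof holds under the null hypothesis and under every
fixed alternative, and it does not need the continuity assumption of the
original statement. It also gives the limiting covariance and the consistency of
the test.
\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be random elements of two metric spaces, and suppose that we
observe $n$ independent copies $(X_i,Y_i)$ of the pair $(X,Y)$. Under the
hypothesis $H_0$ that $X$ and $Y$ are independent, the distances $d(X_1,X_2)$
and $d(Y_1,Y_2)$ are independent too. Kalemkerian and Fern\'andez \cite{KF} test
$H_0$ by comparing the joint empirical distribution function of the pairwise
distances with the product of its marginals. Their main result
\cite[Theorem 3]{KF} says that the difference, centered and multiplied by
$\sqrt n$, converges weakly in the uniform norm to a Gaussian process. The
variants of the test studied in \cite{KF2} depend on the same result.

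The proof in \cite{KF} approximates the process by a $U$-process of order four,
constructs brackets for its kernels, and applies the bracketing central limit
theorem of Arcones and Gin\'e \cite{AG}. One can instead combine the delta method
with a general theorem for processes of order two, such as those of Nolan and
Pollard \cite{NP} or Davezies et al.\ \cite[Theorem 2.4]{DDG}. That route already
shows that the continuity assumed in \cite{KF} is unnecessary. A third
possibility is to reduce the problem to independent observations by averaging
over permutations, as Silverman \cite{Silverman} does for real-valued kernels,
and then to quote the bivariate Donsker theorem (Dudley \cite{Dudley}, Bickel and
Wichura \cite{BW}). In all three cases the hard part, tightness, is left to the
quoted theorem, whose usual proof controls increments over a whole sequence of
scales.

Our purpose is to prove the theorem directly, working at one scale only. The
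tools are classical. The projection of a $U$-statistic and the average over
permutations are due to Hoeffding \cite{H48,H63}. Symmetrizing an empirical
distribution function, ordering the sample and applying L\'evy's inequality is a
device used on the line by Marcus and Zinn \cite{MZ}. Applying a maximal
inequality one coordinate at a time is familiar from multiparameter partial sums
(Wichura \cite{Wichura}), and adding such an inequality over one partition is how
tightness is usually proved for random walks (Billingsley \cite{Billingsley}).
The contribution of this note is to combine them into a single estimate,
Lemma~\ref{strip}, which replaces the approximation of order four, the brackets
and the theorem of Arcones and Gin\'e.

Section 2 fixes the notation and states the results. Section 3 contains some
closing comments, and Section 4 contains all the proofs.

\section{Test approach and theoretical results}

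Let $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d.\ in a product $S_X\times S_Y$ of metric
spaces. Both metrics are denoted by $d$. As is implicit in \cite{KF}, they are
taken to be measurable for the product $\sigma$-fields; this is automatic in
separable spaces. Put
\[
W_{ij}:=\bigl(d(X_i,X_j),\,d(Y_i,Y_j)\bigr)\in[0,\infty)^2,
\]
let $\mu$ be the law of $W_{12}$, and for $n\ge2$ define
\[
\mu_n:=\frac1{n(n-1)}\sum_{i\ne j}\delta_{W_{ij}},\qquad
\nu_n:=\sqrt n\,(\mu_n-\mu).
\]
For $t=(r,s)$ in $D:=(0,\infty]^2$, let $Q_t=Q_{r,s}:=[0,r)\times[0,s)$. The
recurrence rates are
\[
RR_n^{X,Y}(r,s):=\mu_n(Q_{r,s}),\qquad
RR_n^{X}(r):=\mu_n(Q_{r,\infty}),\qquad
RR_n^{Y}(s):=\mu_n(Q_{\infty,s}).
\]
Their expectations $p_{X,Y}(r,s)$, $p_X(r)$ and $p_Y(s)$ are obtained by writing
$\mu$ in place of $\mu_n$. For $r,s\in(0,\infty)$, set
\begin{align*}
E_n(r,s)&:=\sqrt n\,\bigl(RR_n^{X,Y}(r,s)-RR_n^X(r)RR_n^Y(s)\bigr),\\
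\Delta(r,s)&:=p_{X,Y}(r,s)-p_X(r)p_Y(s).
\end{align*}
The test rejects $H_0$ for large values of $T_n:=\int E_n^2\,dG$, where the
weight $G$ is a finite Borel measure on $(0,\infty)^2$.

For a finite signed measure $\lambda$ on $[0,\infty)^2$ and a Borel set $B$, we
use the seminorm
\[
\|\lambda\|_B:=\sup_{t\in D}|\lambda(B\cap Q_t)|.
\]
Every $Q_t$ is an increasing union of rectangles $Q_{r,s}$ with $r,s$ rational.
The supremum may therefore be taken over a countable set, and the random
seminorms below are measurable.

\subsection{Asymptotic distribution}

The first lemma concerns fixed points with random signs. By \emph{random signs}
we mean independent variables equal to $1$ or $-1$ with probability $1/2$ each.

\begin{lem}\label{reflection}
Let $w_1,\dots,w_m\in[0,\infty)^2$, not necessarily distinct, let
$\xi_1,\dots,\xi_m$ be random signs, and let $B$ be a Borel set. If $N$ is the
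number of indices $k$ with $w_k\in B$, then
\[
\E\Bigl\|\sum_{k=1}^m\xi_k\delta_{w_k}\Bigr\|_B^4\le12N^2 .
\]
\end{lem}

The second lemma transfers this bound to the pairwise distances.

\begin{lem}\label{strip}
For every $n\ge2$ and every Borel set $B\subset[0,\infty)^2$,
\[
\E\|\nu_n\|_B^4\le C\,\mu(B)\Bigl(\mu(B)+\frac3n\Bigr),\qquad C=1728 .
\]
\end{lem}

Let $\ell^\infty(I)$ be the space of bounded functions on a set $I$, with the
uniform norm $\|\cdot\|_\infty$. As in \cite{KF}, weak convergence in this space
is that of Hoffmann-J{\o}rgensen, and $P^*$ denotes outer probability. Besides the
central limit theorem in $\mathbb R^k$ and the portmanteau, Slutsky and continuous
mapping theorems, we need only the standard description of this convergence
\cite[Theorem 18.14]{vdV}.

\begin{criterion}
Processes $\alpha_n$ with paths in $\ell^\infty(I)$ converge weakly to a tight
limit if and only if
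\begin{itemize}
\item[(i)] their finite-dimensional distributions converge, and
\item[(ii)] for all $\varepsilon,\eta>0$ there is a partition of $I$ into finitely
many cells such that
\[
\limsup_{n\to\infty}P^*\Bigl(\sup_{t,t'\text{ in the same cell}}
|\alpha_n(t)-\alpha_n(t')|\ge\varepsilon\Bigr)\le\eta .
\]
\end{itemize}
\end{criterion}

To describe the limit, define for $(x,y)\in S_X\times S_Y$
\begin{align*}
h_t(x,y)&:=P\bigl((d(x,X_2),d(y,Y_2))\in Q_t\bigr)-\mu(Q_t),\\
\psi_{r,s}&:=h_{r,s}-p_Y(s)\,h_{r,\infty}-p_X(r)\,h_{\infty,s}.
\end{align*}
The next statement contains Theorem 3 of \cite{KF}, where $d(X_1,X_2)$ and
$d(Y_1,Y_2)$ are assumed to have continuous distribution functions.

\begin{thm}\label{main}
Whatever the law of $(X,Y)$,
\[
\{E_n(r,s)-\E E_n(r,s)\}_{r,s>0}\xrightarrow{\,w\,}\{E(r,s)\}_{r,s>0}
\quad\text{in }\ell^\infty\bigl((0,\infty)^2\bigr),
\]
where $E$ is a tight centered Gaussian process with covariance
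$4\,\E[\psi_{r,s}(Z_1)\psi_{r',s'}(Z_1)]$. The process $E_n-\sqrt n\,\Delta$ has
the same limit.
\end{thm}

Under $H_0$ the covariance factorizes. Write
$p_X^{(3)}(r,r'):=P\bigl(d(X_1,X_2)<r,\ d(X_1,X_3)<r'\bigr)$, and define
$p_Y^{(3)}$ in the same way.

\begin{corollary}\label{null}
Under $H_0$ we have $E_n\xrightarrow{w}E$ and $T_n\xrightarrow{w}\int E^2\,dG$.
The covariance of $E(r,s)$ and $E(r',s')$ is
\begin{equation}\label{cov}
4\bigl(p_X^{(3)}(r,r')-p_X(r)p_X(r')\bigr)
 \bigl(p_Y^{(3)}(s,s')-p_Y(s)p_Y(s')\bigr).
\end{equation}
\end{corollary}

\begin{remark}
Lemma 1 of the arXiv version of \cite{KF} has $r\wedge r'$ in both arguments of
$p_X^{(3)}$, and $s\wedge s'$ in both arguments of $p_Y^{(3)}$. This gives the
right variances, but not the right covariances in general. For instance, if $X$
and $Y$ are independent and uniform on $[0,1]$, then $E_n(2,2)=0$, while that
formula gives $4(7/12-3/4)^2=1/9$ for $r=s=1/2$ and $r'=s'=2$.
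\end{remark}

\subsection{Consistency}

Theorem 4 of \cite{KF} follows as well, again without a continuity assumption.

\begin{thm}\label{consistency}
Suppose that $G$ gives positive mass to every nonempty open subset of
$(0,\infty)^2$, as it does when it has a positive density. If $d(X_1,X_2)$ and
$d(Y_1,Y_2)$ are dependent, then $T_n/n\xrightarrow{P}\int\Delta^2\,dG>0$. In
particular, $T_n\xrightarrow{P}+\infty$.
\end{thm}

\section{Conclusions}

The Gaussian limit of the recurrence rate process comes down to a count. The
marginal quantiles of order $1/K,2/K,\dots$ cut the quadrant into $K$ vertical and
$K$ horizontal strips. A move inside one cell of this grid changes the rectangle
$Q_t$ only inside two strips. By Lemma~\ref{strip}, for large $n$ each strip has
probability $O(K^{-2})$ of carrying a large fluctuation, so all the strips
together have probability $O(K^{-1})$. For this reason one grid is enough. The
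strips can be taken open in the direction across them, so atoms of the distances
need no separate treatment.

\section{Proofs}

\begin{proof}[Proof of Lemma \ref{reflection}]
We first recall L\'evy's inequality and its proof. If $v_1,\dots,v_N$ are vectors
in a normed space and $M_j=\sum_{k\le j}\xi_kv_k$, then for $x>0$
\begin{equation}\label{levy}
P\Bigl(\max_{j\le N}\|M_j\|>x\Bigr)\le2P\bigl(\|M_N\|>x\bigr).
\end{equation}
Indeed, let $A_j$ be the event that $j$ is the first index with $\|M_j\|>x$. On
$A_j$, at least one of $M_N$ and $2M_j-M_N$ has norm greater than $x$, since their
average is $M_j$. Reversing $\xi_{j+1},\dots,\xi_N$ preserves $A_j$ and exchanges
these two vectors. Hence $P(A_j)\le2P(A_j,\ \|M_N\|>x)$, and we sum over $j$.

Now discard the points outside $B$, call the remaining ones $(a_k,b_k)$,
$k\le N$, and put
\[
F(r,s):=\sum_{k=1}^N\xi_k\one_{\{a_k<r\}}\one_{\{b_k<s\}},\qquad (r,s)\in D.
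\]
The seminorm in the statement is $\sup_{r,s}|F(r,s)|$. If the points are listed by
increasing $a_k$, each function $F(r,\cdot)$ is a partial sum of the vectors
$\xi_k\one_{\{b_k<\,\cdot\,\}}\in\ell^\infty((0,\infty])$, and the full sum is
$F(\infty,\cdot)$. If they are listed by increasing $b_k$, each number
$F(\infty,s)$ is a partial sum of the signs. Two applications of \eqref{levy} give
\[
P\Bigl(\sup_{r,s}|F(r,s)|>x\Bigr)\le2P\Bigl(\sup_s|F(\infty,s)|>x\Bigr)
\le4P\bigl(|\xi_1+\dots+\xi_N|>x\bigr).
\]
Integrating against $4x^3\,dx$, we obtain
\[
\E\sup_{r,s}|F(r,s)|^4\le4\,\E(\xi_1+\dots+\xi_N)^4=4(3N^2-2N)\le12N^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{strip}]
Let $m=\lfloor n/2\rfloor$. Pair the observations by a uniform random permutation
$\pi$ of $\{1,\dots,n\}$, independent of the sample, and put
$V_k:=W_{\pi(2k-1),\pi(2k)}$ for $k\le m$. The pairs are disjoint, so
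$V_1,\dots,V_m$ are i.i.d.\ with law $\mu$. Given the sample, on the other hand,
each $V_k$ has law $\mu_n$. Let $V_1',\dots,V_m'$ be i.i.d.\ with law $\mu$,
independent of the sample and of $\pi$. Then for every Borel set $A$
\[
\nu_n(A)=\frac{\sqrt n}{m}\,
\E\Bigl[\sum_{k=1}^m(\delta_{V_k}-\delta_{V_k'})(A)\Bigm|Z_1,\dots,Z_n\Bigr].
\]
Taking $A=B\cap Q_t$ and using Jensen's inequality, we get
\[
\E\|\nu_n\|_B^4\le\frac{n^2}{m^4}\,
\E\Bigl\|\sum_{k=1}^m(\delta_{V_k}-\delta_{V_k'})\Bigr\|_B^4 .
\]
Exchanging $V_k$ with $V_k'$ for any set of indices leaves the joint law of these
$2m$ variables unchanged. So the last expectation does not change if the terms are
multiplied by random signs $\xi_k$ independent of everything else. We then use the
triangle inequality in $L^4$, and Lemma~\ref{reflection} conditionally on the
$V_k$:
\[
\E\|\nu_n\|_B^4\le\frac{16n^2}{m^4}\,
\E\Bigl\|\sum_{k=1}^m\xi_k\delta_{V_k}\Bigr\|_B^4
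\le\frac{192\,n^2}{m^4}\,\E N^2 .
\]
Here $N=\#\{k:V_k\in B\}$ is binomial with parameters $m$ and $\mu(B)$, so
$\E N^2\le m^2\mu(B)\bigl(\mu(B)+1/m\bigr)$. Since $n\le3m$, the result follows
with $C=9\cdot192$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We check the Criterion for $\alpha_n(t):=\nu_n(Q_t)$, $t\in D$, and then express
$E_n$ in terms of $\alpha_n$.

\emph{Condition (i).} Fix $t$ and put
$\rho_{ij}:=\one_{\{W_{ij}\in Q_t\}}-\mu(Q_t)-h_t(Z_i)-h_t(Z_j)$. Then
\[
\alpha_n(t)=\frac2{\sqrt n}\sum_{i=1}^nh_t(Z_i)
+\sqrt n\binom n2^{-1}\sum_{i<j}\rho_{ij}.
\]
We have $|\rho_{ij}|\le3$ and $\E(\rho_{ij}\mid Z_i)=\E(\rho_{ij}\mid Z_j)=0$.
Conditioning on the common observation, if there is one, shows that the
$\rho_{ij}$, $i<j$, are orthogonal. Thus the last term has second moment at most
$18/(n-1)$. By the central limit theorem for the first term, the
finite-dimensional distributions of $\alpha_n$ converge to centered normal laws
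with covariances $4\,\E[h_t(Z_1)h_{t'}(Z_1)]$.

\emph{Condition (ii).} Fix an integer $K\ge1$ and take quantiles
$0=r_0\le r_1\le\dots\le r_K=\infty$ of $d(X_1,X_2)$, so that
\[
P\bigl(d(X_1,X_2)<r_i\bigr)\le i/K\le P\bigl(d(X_1,X_2)\le r_i\bigr).
\]
Take quantiles $s_0,\dots,s_K$ of $d(Y_1,Y_2)$ in the same way. Each of the $2K$
possibly empty strips
\[
(r_{i-1},r_i)\times[0,\infty),\qquad[0,\infty)\times(s_{j-1},s_j)
\]
has $\mu$-measure at most $1/K$. Partition $D$ into the nonempty cells
$(r_{i-1},r_i]\times(s_{j-1},s_j]$.

If $r_{i-1}<r\le r'\le r_i$, then $Q_{r',s}\setminus Q_{r,s}=[r,r')\times[0,s)$
lies in the strip $B=(r_{i-1},r_i)\times[0,\infty)$. Hence, for every $s$,
\[
|\alpha_n(r',s)-\alpha_n(r,s)|
=|\nu_n(B\cap Q_{r',s})-\nu_n(B\cap Q_{r,s})|\le2\|\nu_n\|_B .
\]
The same holds in the second coordinate. So $\alpha_n$ varies by at most
$4\max_B\|\nu_n\|_B$ on each cell, the maximum being over the $2K$ strips. By
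Markov's inequality and Lemma~\ref{strip},
\[
P\Bigl(4\max_B\|\nu_n\|_B\ge\varepsilon\Bigr)
\le2K\cdot\frac{4^4}{\varepsilon^4}\cdot\frac CK\Bigl(\frac1K+\frac3n\Bigr)
\xrightarrow[n\to\infty]{}\frac{512\,C}{\varepsilon^4K},
\]
and the limit is less than $\eta$ when $K$ is large. Therefore $\alpha_n$
converges weakly in $\ell^\infty(D)$ to a tight centered Gaussian process $\alpha$.

\emph{Passage to $E_n$.} Define the bounded linear map
$L:\ell^\infty(D)\to\ell^\infty((0,\infty)^2)$ by
\[
Lf(r,s):=f(r,s)-p_Y(s)f(r,\infty)-p_X(r)f(\infty,s).
\]
Substituting $\mu_n=\mu+\nu_n/\sqrt n$ in the definition of $E_n$ gives
\[
E_n-\sqrt n\,\Delta=L\alpha_n-R_n,\qquad
R_n(r,s):=\frac{\alpha_n(r,\infty)\,\alpha_n(\infty,s)}{\sqrt n}.
\]
Since $\alpha_n$ is centered, we also have $E_n-\E E_n=L\alpha_n-R_n+\E R_n$.
Lemma~\ref{strip} with $B=[0,\infty)^2$ shows that $\E\|\alpha_n\|_\infty^4$ is
bounded, so
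\[
\|\E R_n\|_\infty\le\E\|R_n\|_\infty\le n^{-1/2}\,\E\|\alpha_n\|_\infty^2\to0 .
\]
By the continuous mapping and Slutsky theorems, both $E_n-\E E_n$ and
$E_n-\sqrt n\,\Delta$ converge weakly to $E:=L\alpha$. This process is tight,
centered and Gaussian. It has the stated covariance because $L$ maps
$t\mapsto h_t(z)$ to $t\mapsto\psi_t(z)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{null}]
Under $H_0$ we have $\Delta=0$, so $E_n\xrightarrow{w}E$. The bounded Borel
functions form a closed subspace of $\ell^\infty((0,\infty)^2)$. It contains every
$E_n$, and hence contains $E$ almost surely by the portmanteau theorem. The map
$f\mapsto\int f^2\,dG$ is continuous on this subspace, which gives the limit of
$T_n$.

Put $u_r(x):=P(d(x,X_2)<r)$ and $v_s(y):=P(d(y,Y_2)<s)$. By independence,
$h_{r,s}(x,y)=u_r(x)v_s(y)-p_X(r)p_Y(s)$, and therefore
\[
\psi_{r,s}(x,y)=\bigl(u_r(x)-p_X(r)\bigr)\bigl(v_s(y)-p_Y(s)\bigr).
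\]
Now $\E u_r(X_1)=p_X(r)$ and $\E[u_r(X_1)u_{r'}(X_1)]=p_X^{(3)}(r,r')$, and
likewise for $Y$. The independence of $X_1$ and $Y_1$ gives \eqref{cov}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{consistency}]
By Theorem~\ref{main}, $\|E_n/\sqrt n-\Delta\|_\infty\to0$ in probability, so
$T_n/n\to\int\Delta^2\,dG$ in probability. The rectangles $Q_{r,s}$ with
$r,s\in(0,\infty)$ determine a probability measure on $[0,\infty)^2$, and $\mu$ is
not the product of its marginals. Hence $\Delta(r^*,s^*)\ne0$ for some
$r^*,s^*\in(0,\infty)$. Since $\Delta(r,s)\to\Delta(r^*,s^*)$ as $r\uparrow r^*$ and
$s\uparrow s^*$, the function $\Delta^2$ is positive on a nonempty open rectangle.
Thus $\int\Delta^2\,dG>0$.
\end{proof}

\end{document}
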